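# Feedback Arc Set with Random Backward Edges: A Triply Logarithmic True Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Random Backward Edge model of Makarychev, Makarychev and Vijayaraghavan, an instance of Minimum Feedback Arc Set consists of an arbitrary acyclic digraph and random arcs of density $\varepsilon$ that point against its ordering. Their algorithm competes with the cost of the planted ordering, about $\varepsilon n^2/2$, which may be far above the optimum $OPT$. We give a polynomial-time algorithm that competes with the optimum. If the adversary deletes no random arcs, then with high probability it finds an ordering of cost
$$O\big(OPT\cdot\log\log\log(\varepsilon n^2/OPT)\big)+n\operatorname{polylog}n.$$
Each deleted arc adds $O(1)$ to this bound.

We also show that the triple logarithm is necessary. Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\varepsilon=n^{-\gamma}$ with $0<\gamma<1$ fixed. Then for every large constant $\rho$, the best ratio achievable on instances with $OPT\ge\varepsilon n^2/\rho$ and no deletions is $\Theta(\log\log\log\rho)$. If the adversary may also orient the random arcs, both bounds hold with a double logarithm in place of the triple one.

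**Keywords:** Minimum Feedback Arc Set, semi-random model, approximation algorithm, hardness of approximation

## 1. INTRODUCTION

**Definition 1.1** *An ordering of a digraph $G=(V,E)$ on $n$ vertices is a bijection $\sigma:V\to[n]$. An arc $(u,v)$ is backward if $\sigma(u)>\sigma(v)$, and forward otherwise. Minimum Feedback Arc Set (FAS) asks for an ordering with the fewest backward arcs. We write $OPT$ for this minimum.*

Seymour's rounding approximates FAS within $O(\log n\log\log n)$ [Sey95, ENSS98]. Constant factors are ruled out by the Unique Games Conjecture (UGC) [GMR08]. A recent preprint proves them NP-hard for the equivalent vertex problem [Ope26].

Makarychev, Makarychev and Vijayaraghavan [MMV13] asked whether realistic instances are easier, and proposed two semi-random models. In their Random Edge Flipping model they obtained a *true* approximation, measured against $OPT$. In their Random Backward Edge model they obtained cost $O(\varepsilon n^2)+n\operatorname{polylog}n$, which is measured against the planted ordering. They stress that this is a true approximation only when the planted ordering is nearly optimal.

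The two benchmarks can be far apart. If the adversary's arcs stay inside consecutive blocks of $b$ vertices, listing the blocks in reverse order has expected cost at most $\varepsilon nb$. The planted benchmark is also easy to meet. Repeatedly output a vertex of smallest in-degree in the remaining graph. All arcs entering the earliest remaining planted vertex are random, so the cost is $O(\varepsilon n^2+n\log n)$ with high probability. This leaves the following question.

**Question 1** *How well can the optimum be approximated in the Random Backward Edge model?*

### 1.1 Semi-random Models

In both models below, nature draws an undirected graph $H$ on $V$ that contains each pair independently with probability $\varepsilon$. The algorithm sees only $G$ and $\varepsilon$.

**Definition 1.2 (Random Backward Edge Model [MMV13])** *The adversary fixes an ordering $\pi$. Nature draws $H$ and directs every edge backward with respect to $\pi$. Having seen $H$, the adversary adds any set of forward arcs and deletes some number $d\ge0$ of the random arcs.*

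We also study a broader model. It describes comparisons made on random pairs, with arbitrary outcomes, together with an arbitrary consistent set of dependencies.

**Definition 1.3 (Random Pair Model)** *Nature draws $H$. Having seen it, the adversary deletes some number $d\ge0$ of its edges, orients the others arbitrarily, and adds the arcs of an arbitrary acyclic digraph. We let $\pi$ be a topological ordering of that digraph.*

### 1.2 Our Results

Logarithms are binary, and iterated logarithms are truncated below at $1$.

**Informal Theorem 1** *In the Random Backward Edge model, a polynomial-time algorithm finds, with high probability, an ordering of cost*
$$O\big(OPT\cdot\log\log\log(\varepsilon n^2/OPT)+d+n\log^7n\big).$$
*In the Random Pair model, the same holds with $\log\log$ in place of $\log\log\log$.*

See Theorems 2.1 and 3.1. When $d+n\log^7n=O(OPT)$, the first bound is an $O(\log\log\log n)$-approximation. It is always $O(\varepsilon n^2+n\log^7 n)$ with high probability, so it contains the guarantee of [MMV13] apart from a larger power of $\log n$.

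**Informal Theorem 2** *Assume UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\varepsilon=n^{-\gamma}$ for a constant $\gamma\in(0,1)$. For every large constant $\rho$, on instances with $d=0$ and $OPT\ge\varepsilon n^2/\rho$, the ratios $O(\log\log\log\rho)$ and $O(\log\log\rho)$ above are optimal up to an absolute constant factor.*

See Theorem 5.1. In particular, under these assumptions the Random Backward Edge model has no true constant-factor approximation. We prove the lower bounds only for constant $\rho$, and we have not optimized the additive term.

### 1.3 Related Work on Semi-random Models

The closest work is [MMV13], and we use its semidefinite relaxation and its covering lemma. It builds on algorithms for semi-random Unique Games [KMM11] and graph partitioning [MMV12]. Those algorithms, and the one for permutation-invariant noise [MMV14], compete with the cost of the noise. A true approximation, with an additive term, is known for semi-random Correlation Clustering [MMV15].

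Tournaments admit an approximation scheme [KMS07], and noisy sorting has been studied with complete and with randomly sampled comparisons [BM08, MWR18]. These settings do not allow an arbitrary acyclic digraph to be added. In ours, that digraph may be much denser than $H$, and the optimum may discard part of it.

### 1.4 Techniques

The random arcs act as a penalty of about $\varepsilon$ for each inverted pair. Hence all good solutions are close to one another in $\ell_1$, and the relaxation of [MMV13] finds an *anchor* ordering close to them. A second semidefinite procedure sets aside a collection of arcs that contains almost all the random ones and is too thinly spread to matter.

What remains is to respect an acyclic digraph while staying near an anchor. This is a form of Skew Multicut, or Triangle-Cast, with about $\rho=\varepsilon n^2/OPT$ terminal pairs. Chekuri, Kamath, Kannan and Viswanath [CKKV15] bounded its flow-cut gap by $O(\log k)$ for $k$ pairs. Chekuri and Madan [CM17] showed that the gap determines its approximability under UGC. We need doubly logarithmic upper and lower bounds, and prove them as Lemmas 4.1 and 5.2. The upper bound uses the lowest set bit of an index, a device reminiscent of Cole and Vishkin [CV86].

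The third logarithm is specific to backward noise. There we can arrange that *every* remaining arc points against the anchor. A vertex then needs to know only the sign and order of magnitude of its displacement, which leaves $O(\log\rho)$ choices. The hardness reduction shows that these choices can encode Skew Multicut with $\log\rho/\log\log\rho$ pairs, up to a constant factor.

## 2. RANDOM BACKWARD EDGE MODEL

Let $\sigma^*$ be an optimal ordering. Write $\operatorname{cost}_A(\sigma)$ for the number of backward arcs in $A$, and $\bar\sigma=n+1-\sigma$ for the reverse of $\sigma$. Let $\|z\|=\sum_v|z(v)|$, and let $\operatorname{inv}(\sigma,\tau)$ be the set of unordered pairs on which $\sigma$ and $\tau$ disagree. Diaconis and Graham [DG77] proved
$$|\operatorname{inv}(\sigma,\tau)|\le\|\sigma-\tau\|\le2|\operatorname{inv}(\sigma,\tau)|.\tag{1}$$
If $\sigma$ sorts $z:V\to\mathbb R$ in nondecreasing order, with any tie-breaking, then it is a closest ordering to $z$. Hence for every ordering $\tau$,
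$$\|\sigma-\tau\|\le2\|z-\tau\|.\tag{2}$$

Given an anchor ordering $s$ and radii $r:V\to\mathbb R_{\ge0}$, let $N(r)$ be the set of pairs, in either direction, with $|s(u)-s(v)|\le\max(r_u,r_v)$. Then
$$\operatorname{inv}(\sigma,\tau)\subseteq N(r)\quad\text{for } r=2|\sigma-s|+2|\tau-s|.\tag{3}$$
Indeed, one of $\sigma,\tau$ disagrees with $s$ on such a pair, and it must move the two vertices by at least $|s(u)-s(v)|$ in total.

Put $\Gamma=n\log^7n$. Let $T\ge4\log n$ be an even integer of order $\log n\log\log n$, so that Seymour's algorithm has ratio $O(T)$. If $OPT=0$, we output a topological ordering, so assume $OPT\ge1$.

**Theorem 2.1** *There is a polynomial-time algorithm with the following property. With probability $1-e^{-\Omega(n)}$ over $H$, for every choice of the adversary in the Random Backward Edge model, it returns an ordering of cost*
$$O\big(OPT\cdot\log\log\log(\varepsilon n^2/OPT)+d+\Gamma\big).$$

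The proof uses three lemmas. The first two hold in both models, with probability $1-e^{-\Omega(n)}$ over $H$, simultaneously for all choices of the adversary.

**Lemma 2.2 (Anchor)** *In polynomial time we can find an ordering $s$ with $\|s-\sigma^*\|=O((OPT+d+\Gamma)/\varepsilon)$. In the Random Backward Edge model, $\|s-\bar\pi\|$ satisfies the same bound.*

**Lemma 2.3 (Filter)** *Given any ordering $s$ and any $A\subseteq E$, we can find in polynomial time a set $S\subseteq A$ such that, for all radii $r$,*

1. $|S\cap N(r)|=O(\varepsilon\|r\|+\Gamma)$;
2. $\operatorname{cost}_{A\setminus S}(\pi)=O\big((|A^+\setminus N(r)|+\varepsilon\|r\|+\Gamma)/T\big)$,

*where $A^+$ is the set of arcs of $A$ that are forward in $\pi$.*

**LP Relaxation.** For an arc set $A$, an anchor $s$ and a number $W\ge n$, the program $LP(A,s,W)$ assigns to each vertex $v$ a distribution on $[n]$. Let $F_v$ be its cumulative distribution function, and let $X_v$ be a sample from it. The program is
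$$\min\sum_{e\in A}y_e\quad\text{subject to}\quad y_{uv}\ge F_v(t)-F_u(t)\ \ \big((u,v)\in A,\ t\in\mathbb R\big),\qquad\sum_v\mathbb E|X_v-s(v)|\le W.$$
Only $t\in\{0,\dots,n\}$ matters. Every ordering $\tau$ with $\|\tau-s\|\le W$ gives a feasible solution of value $\operatorname{cost}_A(\tau)$, by taking $X_v=\tau(v)$.

The *radii* of a solution are $r_v=4\,\mathbb E|X_v-s(v)|+W/n$, so $\|r\|\le5W$. Call $(a,b)$ *separated* if $s(a)-s(b)>2(r_a+r_b)$. For a separated pair, Markov's inequality gives
$$F_b(t)-F_a(t)\ge\tfrac34-\tfrac14=\tfrac12\qquad\text{for all }t\in[s(b)+r_b,\ s(a)-r_a].\tag{4}$$

**Lemma 2.4 (Rounding)** *Let $A$ be acyclic. Given a solution of $LP(A,s,W)$ of value $Y$, we can find in polynomial time a map $z$ with $|z(v)-s(v)|\le2r_v$ for all $v$, and an ordering $\sigma$ that sorts $z$, such that $\|\sigma-s\|\le20W$ and*

- (a) $\operatorname{cost}_A(\sigma)=O(Y\log\log(n^2/W))$;
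- (b) $\operatorname{cost}_A(\sigma)=O(Y\log\log\log(n^2/W))$, *if every arc of $A$ is backward in $s$.*

**Algorithm.** We try all powers of two $B$ between $\Gamma$ and $O(n^2+\Gamma)$ and keep the best output, discarding runs in which a program is infeasible. So assume that $OPT+d+\Gamma\le B\le2(OPT+d+\Gamma)$. Put $W=\min(C_0B/\varepsilon,n^2)$, where the constant $C_0\ge1$ makes both distances in Lemma 2.2 at most $W$.

1. Compute the anchor $s$ by Lemma 2.2.
2. Compute $S$ by Lemma 2.3 with $A=E$.
3. Run Seymour's algorithm on $E\setminus S$. Let $E_1$ be the acyclic set of arcs that it keeps.
4. Solve $LP(E_1,\bar s,W)$ and round it by Lemma 2.4(a) to an ordering $\pi'$. Let $E_2$ be the set of arcs of $E_1$ that are forward in $\pi'$.
5. Solve $LP(E_2,\bar\pi',21W)$, round it by Lemma 2.4(b), and return the resulting ordering $\sigma$.

**Analysis.** An arc that is forward in both $\pi$ and $\sigma^*$ lies in $\operatorname{inv}(\bar\pi,\sigma^*)$. By (3), there are radii with $\|r\|\le4W$ and $|E^+\setminus N(r)|\le OPT$. Lemma 2.3 therefore gives $\operatorname{cost}_{E\setminus S}(\pi)=O(B/T)$. So step 3 discards $O(B)$ arcs.

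The ordering $\pi$ is feasible in step 4, because $\|\pi-\bar s\|\le W$. That step therefore discards $O((B/T)\log\log n)=O(B)$ arcs. It also ensures $\|\bar\pi'-s\|\le20W$.

It follows that $\sigma^*$ is feasible in step 5. All arcs of $E_2$ are backward in $\bar\pi'$, so
$$\operatorname{cost}_{E_2}(\sigma)=O(OPT\cdot\log\log\log(n^2/W)),\qquad\|\sigma-s\|=O(W).$$

Finally, an arc of $S$ that is backward in $\sigma$ is either backward in $\sigma^*$ or lies in $\operatorname{inv}(\sigma,\sigma^*)$. By (3) and part 1 of Lemma 2.3, there are $OPT+O(\varepsilon W+\Gamma)=O(B)$ such arcs. Since $n^2/W\le\max(1,\varepsilon n^2/OPT)$, Theorem 2.1 follows. □

### 2.1 Proofs of Lemmas 2.2 and 2.3

Let $\mathcal K$ be the set of matrices $x_{uv}=\langle L(u),R(v)\rangle\in[0,1]$, where all the vectors have squared length $\lceil\log n\rceil$ and $x_{uv}+x_{vu}=1$ for $u\ne v$. This convex set is the feasible region of the semidefinite program of [MMV13]. We use two facts from that paper.

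- **[MMV13, Lemma 2.5]** For every ordering $\sigma$, the matrix $x^\sigma_{uv}=\mathbf 1(\sigma(u)>\sigma(v))$ lies in $\mathcal K$.
- **[MMV13, Lemma 2.7, for the complete graph]** For $\eta\in(0,1)$, there is a set $\mathcal N_\eta$ of $\exp(O(\eta^{-2}n\log^3n))$ matrices with entries in $[0,1]$, such that every $x\in\mathcal K$ is within $\eta$ of one of them in all off-diagonal entries.

As usual, we ignore the arbitrarily small error in solving semidefinite programs.

Let $\mathcal P$ be the set of ordered pairs of distinct vertices, and regard $H$ as a symmetric subset of $\mathcal P$. Write $f(Q)=\sum_{p\in Q}f(p)$. Fix a family of at most $e^\Lambda$ functions $f:\mathcal P\to[0,1]$, with $\Lambda\ge n$. Each $f(H)/2$ is a sum of independent variables in $[0,1]$. By the Chernoff and union bounds, with probability $1-e^{-\Omega(n)}$ every function in the family satisfies
$$\tfrac12\varepsilon f(\mathcal P)-O(\Lambda)\le f(H)\le2\varepsilon f(\mathcal P)+O(\Lambda).\tag{5}$$
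In particular, for all orderings $\sigma,\tau$, the number of edges of $H$ in $\operatorname{inv}(\sigma,\tau)$ lies between
$$\tfrac12\varepsilon|\operatorname{inv}(\sigma,\tau)|-O(n\log n)\quad\text{and}\quad2\varepsilon|\operatorname{inv}(\sigma,\tau)|+O(n\log n).\tag{6}$$

**Proof of Lemma 2.2.** Let $x$ minimize $x(E)$ over $\mathcal K$, and put $x^*=x^{\sigma^*}$. Then $x(E)\le x^*(E)=OPT$. The matrix $|x-x^*|$ is symmetric and is at most $x+x^*$. All but $d$ edges of $H$ carry an arc of $G$, so
$$|x-x^*|(H)\le2(2\,OPT+d).$$

Choose $x'\in\mathcal N_{1/8}$ within $1/8$ of $x$, and let $Z=\{p:|x'_p-x^*_p|\ge3/8\}$. This set belongs to a fixed family of $\exp(O(n\log^3n))$ sets. We have $|x-x^*|\ge1/4$ on $Z$, so (5) gives $\varepsilon|Z|=O(OPT+d+\Gamma)$.

As in [CFR06], we sort by the number of wins. Let $z(u)=1+|\{v\neq u:x_{uv}>1/2\}|$, and let $s$ sort $z$. Since $Z$ contains every pair with $|x-x^*|\ge1/2$, we have $\|z-\sigma^*\|\le|Z|$. The first claim follows from (2).

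In the Random Backward Edge model, each random arc is forward in $\bar\pi$. So an edge of $H$ in $\operatorname{inv}(\sigma^*,\bar\pi)$ is either deleted or backward in $\sigma^*$. There are at most $OPT+d$ such edges. The second claim follows from (6), (1) and the triangle inequality. □

**Proof of Lemma 2.3.** It suffices to consider radii in $\{0,\dots,n\}$. Define
$$m_r(u,v)=\mathbf 1(|s(u)-s(v)|\le r_u)+\mathbf 1(|s(u)-s(v)|\le r_v).$$
Then $m_r\ge1$ on $N(r)$, and $m_r(\mathcal P)\le4\|r\|$. Let $\Lambda=C_1nT^2\log^3n$ for a large constant $C_1$. Note that $T\Lambda=O(\Gamma)$.

We maintain weights on $\mathcal P$, starting from $w_0\equiv1$. All products below are entrywise. In round $t=0,\dots,T-1$, choose $x_t\in\mathcal K$ to maximize $(w_tx_t)(A)$ subject to
$$(w_tx_tm_r)(A)\le15\varepsilon\,(w_tx_tm_r)(\mathcal P)+\Lambda\qquad\text{for all }r.\tag{7}$$
Then set $w_{t+1}=w_te^{-x_t}$. At the end, output $S=\{e\in A:w_T(e)\le1/2\}$.

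Each round takes polynomial time. Indeed, (7) has the form $\sum_v\ell_{v,r_v}(x_t)\le\Lambda$ with each $\ell_{v,j}$ linear. It is expressed by auxiliary variables $\xi_v\ge\ell_{v,j}(x_t)$, for all $j$, with $\sum_v\xi_v\le\Lambda$.

*The matrix $x^\pi$ satisfies (7) in every round.* By convexity, $w_t=e^{-tx}$ for some $x\in\mathcal K$. Choose $x'\in\mathcal N_{1/T}$ within $1/T$ of $x$. Then $w'=e^{-tx'}$ is within a factor $e$ of $w_t$ in every entry. As $t,x',\pi,s,r$ vary, the functions $w'x^\pi m_r/2$ form a fixed family of size $\exp(O(nT^2\log^3n))$. Every arc of $G$ that is backward in $\pi$ lies on an edge of $H$. Therefore (5) gives
$$(w_tx^\pi m_r)(A)\le e\,(w'x^\pi m_r)(H)\le2e^2\varepsilon\,(w_tx^\pi m_r)(\mathcal P)+\Lambda,$$
and $2e^2<15$.

*Part 1.* Let $\delta_t=w_t-w_{t+1}$, so that $w_tx_t/2\le\delta_t\le w_tx_t$. Summing (7) over all rounds gives
$$(1-w_T)(A\cap N(r))\le30\varepsilon\,\big((1-w_T)m_r\big)(\mathcal P)+T\Lambda\le120\varepsilon\|r\|+T\Lambda.\tag{8}$$
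Each arc of $S\cap N(r)$ contributes at least $1/2$ to the left side.

*Part 2.* Let $A^-=A\setminus A^+$. Since $x^\pi$ is feasible,
$$\delta_t(A)\ge\tfrac12(w_tx_t)(A)\ge\tfrac12w_t(A^-).$$
Thus $w_{t+1}(A^-)\le\frac12w_t(A^-)+\delta_t(A^+)$, and consequently
$$w_t(A^-)\le2^{-t}n^2+\sum_{i<t}2^{-(t-1-i)}\delta_i(A^+).$$
Sum this over $T/2<t\le T$. Using $w_t\ge w_T$ and (8), we get
$$\tfrac T2\,w_T(A^-)\le1+2(1-w_T)(A^+)\le1+2\big(|A^+\setminus N(r)|+120\varepsilon\|r\|+T\Lambda\big).$$
Finally, $|A^-\setminus S|\le2w_T(A^-)$. □

## 3. RANDOM PAIR MODEL

**Theorem 3.1** *There is a polynomial-time algorithm with the following property. With probability $1-e^{-\Omega(n)}$ over $H$, for every choice of the adversary in the Random Pair model, it returns an ordering of cost $O(OPT\cdot\log\log(\varepsilon n^2/OPT)+d+\Gamma)$.*

**Proof.** Choose $B$, $W$ and $s$ as before. Solve $LP(E,s,W)$, whose value is at most $OPT$, and let $r$ be the radii of the solution.

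Apply Lemma 2.3 to $A=E\cap N(4r)$. Since $A\subseteq N(4r)$, we get $|S|=O(B)$ and $\operatorname{cost}_{A\setminus S}(\pi)=O(B/T)$. Seymour's algorithm makes $A\setminus S$ acyclic by discarding $O(B)$ more arcs. Restrict the LP solution to the remaining arcs and round it by Lemma 2.4(a). This costs $O(OPT\cdot\log\log(n^2/W))$ on those arcs.

Now take $(u,v)\in E\setminus A$, so that $|s(u)-s(v)|>2(r_u+r_v)$. If $s(u)<s(v)$, then $z(u)<z(v)$ and the arc is forward in the output. Otherwise $(u,v)$ is separated, and $y_{uv}\ge1/2$ by (4). There are at most $2\,OPT$ arcs of the latter kind. □

## 4. PROOF OF LEMMA 2.4

### 4.1 Cutting Monotone Profiles

**Lemma 4.1** *Fix $\delta>0$. Let $(V,A)$ be a digraph with lengths $y\ge0$. Suppose each vertex has a nondecreasing profile $g_v:[K]\to[0,1]$, and $g_v\le g_u+y_{uv}$ for every arc $(u,v)$. In polynomial time we can find $O_\delta(\log\log K)\cdot y(A)$ arcs that meet every path from $a$ to $b$, whenever $g_b(j)\ge g_a(j)+\delta$ for some $j$.*

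**Proof.** It suffices to cut the paths with $g_a(j)=0$ and $g_b(j)=1$. For the general case, apply this to the truncation of $2(g-\beta)/\delta$ to $[0,1]$, for each multiple $\beta\in[0,1]$ of $\delta/2$, with lengths $2y/\delta$.

Let $2^h$ be the least power of two above $K$. Extend each profile by $g(0)=0$ and $g(j)=1$ for $K<j\le2^h$. Let $\nu(i)$ be the exponent of $2$ in $i$. Put $\mu=\lfloor\log(h+1)\rfloor$, and for $1\le i\le h+1$ let
$$\omega_i=\frac18+\frac{\nu(i)}{8\mu}\in\Big[\frac18,\frac14\Big].$$

For real $\theta$, define a label $\lambda_\theta(g)$ by a binary search that may stop early. Start with $(p,q)=(0,2^h)$. In step $i=1,2,\dots$:

1. If $g(p)\ge\theta-\omega_i$, return $p+1$.
2. Otherwise, if $g(q)\le\theta+\omega_i$ or $q=p+1$, return $q$.
3. Otherwise let $m=(p+q)/2$. If $g(m)\ge\theta$, set $q=m$. If not, set $p=m$.

The label depends only on $g-\theta$. It is nonincreasing in $g-\theta$: at the first point where two runs differ, the run on the larger vector takes the smallest remaining label, or the other takes the largest, or they enter the left and right halves respectively.

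Choose $\theta$ uniformly from $J=[7/16,9/16]$, and cut each arc along which the label decreases. For $\theta\in J$, the search maintains $g(p)<\theta\le g(q)$. Hence its output $\ell$ satisfies $g(\ell-1)<1$ and $g(\ell)>0$. If $g_a(j)=0$ and $g_b(j)=1$, then $\lambda_\theta(g_a)>j\ge\lambda_\theta(g_b)$. So every required path is cut.

*Claim: for fixed $g$, the label takes $O(\mu)$ values as $\theta$ ranges over $J$.*

Let $(p_i,q_i)$ be the intervals of the ordinary binary search for $1/2$. All runs with $\theta\in J$ follow these intervals until they stop or meet a midpoint with $g(m)\in J$. In the second case they stop in the next step, since $\omega_i\ge|J|$. That step contributes at most four labels. The case $q=p+1$ contributes one more.

Any other run that stops by rule 1 does so at a step $i$ where $g(p_i)+\omega_i$ exceeds all its earlier values. Call such a step a *record*. Two consecutive records $i<i'$ have $\nu(i)\ne\nu(i')$. Otherwise some index between them has larger $\nu$, which forces an earlier record because $g(p_i)$ is nondecreasing in $i$.

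If $\nu$ falls by $c$ between consecutive records, then $g(p_i)$ rises by more than $c/(8\mu)$. The total fall of $\nu$ along the records is thus at most $8\mu$, and its total rise is at most $9\mu$. So there are at most $17\mu+1$ records. Rule 2 is symmetric, using $\omega_i-g(q_i)$. This proves the claim.

For an arc $(u,v)$ of length $y$, monotonicity gives
$$\lambda_\theta(g_v)\ge\lambda_\theta(g_u+y)=\lambda_{\theta-y}(g_u).$$
So the arc is cut only if $\theta$ is within $y$ of the left end of $J$ or of one of the $O(\mu)$ jumps of $\theta\mapsto\lambda_\theta(g_u)$. This has probability $O(\mu y)$, and $\mu=O(\log\log K)$. There are only polynomially many distinct labelings, so we can take the best. □

By reversing the indices, the lemma also applies to nonincreasing profiles.

### 4.2 Rounding the LP

It suffices to delete a set of arcs, of the size allowed in Lemma 2.4, that meets every path from $a$ to $b$ for each separated pair $(a,b)$. Indeed, put
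$$z(v)=\max\{s(a)-2r_a:\ a\text{ reaches }v\text{ after the deletion}\},$$
allowing $a=v$. Then $|z(v)-s(v)|\le2r_v$, and $z$ is nondecreasing along the remaining arcs. Sort $z$, breaking ties by a topological ordering of $A$. Only deleted arcs can be backward, and (2) gives $\|\sigma-s\|\le4\|r\|\le20W$.

For a separated pair, put $\Delta=s(a)-s(b)$. The interval in (4) has length greater than $\Delta/2$, and $\Delta>4W/n$.

**Part (a).** The interval contains a multiple of $W/n$. Apply Lemma 4.1 with $\delta=1/2$ to the profiles $g_v(j)=F_v(jW/n)$, for $1\le j\le\lceil n^2/W\rceil$.

**Part (b).** Let $U_j=2^jW/n$ for $1\le j\le K=\max(1,\lceil\log(n^2/W)\rceil)$. For each integer $c$ with $|c|\le4$, define
$$t^c_j(v)=U_j\big(\lfloor s(v)/U_j\rfloor+c\big),\qquad g^c_v(j)=F_v\big(t^c_j(v)\big).$$
The profile $g_v^c$ is nondecreasing in $j$ for $c\ge1$, and nonincreasing for $c\le0$.

Every arc $(u,v)$ has $s(v)<s(u)$, and hence $t^c_j(v)\le t^c_j(u)$. This is where we use the direction of the arcs:
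$$g^c_v(j)\le F_v\big(t^c_j(u)\big)\le g^c_u(j)+y_{uv}.$$
Apply Lemma 4.1 with $\delta=1/20$ for each $c$. Also delete all arcs with $y_e\ge1/20$. In total we delete $O(Y\log\log K)$ arcs, as required.

Suppose that a path from $a$ to $b$ survives, where $(a,b)$ is separated. Choose $j$ with $\Delta/4<U_j\le\Delta/2$. Then $1\le j\le K$, and the interval in (4) contains a multiple $t$ of $U_j$.

Since $s$ decreases along the path, the path splits into at most five segments on which $\lfloor s(v)/U_j\rfloor$ is constant. On each segment, $t=t^c_j(v)$ for one fixed $c$ with $|c|\le4$. So $F_v(t)=g^c_v(j)$ rises by less than $1/20$ from the start of the segment to its end. It also rises by less than $1/20$ on each of the at most four arcs between segments. The total rise is below $9/20$, contradicting (4). □

## 5. HARDNESS OF APPROXIMATION

**Theorem 5.1** *Assume UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an absolute constant $c>0$ such that the following holds for every sufficiently large constant $\rho$, every constant $\gamma\in(0,1)$, and $\varepsilon=n^{-\gamma}$. No randomized polynomial-time algorithm finds, with probability at least $2/3$ against every adversary, an ordering of cost at most*

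- $c\log\log\log\rho\cdot OPT+o(\varepsilon n^2)$ *in the Random Backward Edge model, or*
- $c\log\log\rho\cdot OPT+o(\varepsilon n^2)$ *in the Random Pair model.*

*This holds even for adversaries that delete nothing, make all their choices before $H$ is drawn, and ensure $OPT\ge\varepsilon n^2/\rho$ with probability $1-o(1)$.*

### 5.1 Skew Multicut

An instance of Skew Multicut is a weighted digraph with terminals $s_1,\dots,s_k,t_1,\dots,t_k$. We must cut all paths from $s_i$ to $t_j$ for $i\ge j$. Equivalently, we choose labels $\lambda(v)\in\{0,\dots,k\}$ with $\lambda(s_i)\ge i$ and $\lambda(t_j)<j$, and pay for the arcs along which the label decreases. To get labels from a cut, let $\lambda(v)$ be the largest $i$ such that $s_i$ still reaches $v$, or $0$ if there is none.

A fractional cut assigns lengths to arcs so that all these paths have length at least $1$. The *flow-cut gap* is the supremum of the ratio between the integral and fractional optima. Chekuri and Madan [CM17, Theorem 1.2 and Corollary 1.3] proved that, under UGC and for fixed $k$, it is NP-hard to approximate the problem within any constant below this gap.

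**Lemma 5.2** *The flow-cut gap of Skew Multicut is $\Omega(\log\log k)$.*

**Proof.** Fix an integer $q\ge1$ and put $N=5q$. We construct an instance with gap at least $q/12$ and $\log\log k=O(q)$. Adding isolated terminals then covers all $k$.

*The instance.* The nonterminal vertices are the nondecreasing functions $F:[k]\to\{0,\dots,q\}$. Add arcs of infinite weight and length zero as follows:

- $F\to F'$ when $F'\le F$;
- $s_i\to F$ when $F(i)=0$;
- $F\to t_j$ when $F(j)=q$.

For a nondecreasing integer function $F$, let $[F]$ be its truncation to $[0,q]$. Below we define a random nondecreasing $F:[k]\to\{0,\dots,N\}$. For each possible $F$ and each integer $c\in[-q,N)$, add an arc $[F-c-1]\to[F-c]$ of weight $\Pr(F)$ and length $1/q$.

Along a path from $s_i$ to $t_j$ with $i\ge j$, coordinate $j$ must rise from $0$ to $q$. So these lengths form a fractional cut, and its cost is $6$.

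Fix an integral cut of finite cost, with its labels $\lambda$. Define
$$\phi_t(F)=\max\{c\in\mathbb Z:\lambda([F-c])<t\}.$$
The arcs of infinite weight imply that $\phi_t(F)$ is nondecreasing in $t$ and in $F$, and that
$$F(t)-q\le\phi_t(F)<F(t).$$
Also $\phi_t(F+1)=\phi_t(F)+1$. If $c=\phi_t(F)$, then the label decreases along $[F-c-1]\to[F-c]$, so this arc is cut. It therefore suffices to show that the expected number of distinct values of $t\mapsto\phi_t(F)$ is at least $q/2$.

*The form of $F$.* Put $K=5^N$ and $M=2K\big((N+1)^K(N+q)+1\big)$. Identify $[k]$ with the strings $[M]^K$ in lexicographic order. Then $\log\log k=O(q)$.

For a string $p$ and a nonincreasing function $g:\{0,\dots,K-1\}\to\{0,\dots,N\}$, define
$$F_{p,g}(t)=\begin{cases}0,&t\le p,\\ g(\text{length of the common prefix of }t\text{ and }p),&t>p.\end{cases}$$
This function is nondecreasing. Let $t_j(p)$ be the last string that shares the first $j$ digits of $p$, and put $\psi_j(g)=\phi_{t_j(p)}(F_{p,g})$.

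Call $p$ *good* if none of its digits is $M$ and, for every $j$, the value $\psi_j(g)$ depends only on $g(0),\dots,g(j)$. We claim that a uniformly random $p$ is good with probability at least $1/2$.

Fix $j$, the first $j$ digits of $p$, and the values $g(0),\dots,g(j)$. Consider two completions $(p,g)$ and $(p',g')$ whose next digits satisfy $p_{j+1}<p'_{j+1}$. Then $F_{p,g}\ge F_{p',g'}$. Indeed, for $t\le p'$ the right side is zero. For $p'<t\le t_j(p)$, the left side is $g(j)$ and the right side is at most $g(j)$. For later $t$ the two sides agree.

So the sets of values of $\psi_j$ obtained with successive choices of the next digit are ordered. They consist of integers in $[-q,N)$. Hence fewer than $N+q$ digits allow more than one value. A union bound over $j$ and $g(0),\dots,g(j)$ proves the claim.

*The choice of $g$.* Independently of $p$, choose intervals $\{0,\dots,K-1\}=I_0\supset\dots\supset I_N$. To get $I_{i+1}$, split $I_i$ into five equal parts and take one of the last four uniformly at random. Write $I_i=[a_i,b_i]$. Let
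$$g_0\equiv N,\qquad g_{i+1}(j)=g_i(j)-\mathbf 1(j>a_i),\qquad F=F_{p,g_N}.$$

Fix a good $p$. Then $\psi_j(g)$ is nonincreasing in $j$, and $g(j)-q\le\psi_j(g)<g(j)$. Moreover,
$$\psi_j(g_i)-1\le\psi_j(g_{i+1})\le\psi_j(g_i).$$
Put $z_i=\psi_{a_i}(g_i)$ and $\xi_i=\psi_{a_i}(g_i)-\psi_{b_i}(g_i)$. Since $g_i$ and $g_N$ agree up to $a_i$, each $z_i$ equals $\psi_{a_i}(g_N)$. In particular, it is a value of $t\mapsto\phi_t(F)$.

On $I_i$, the monotone function $j\mapsto\psi_j(g_{i+1})$ takes values in $[z_i-\xi_i-1,z_i]$. Therefore
$$0\le z_i-z_{i+1}\le\xi_i+1,\qquad\mathbb E\,\xi_{i+1}\le(\mathbb E\,\xi_i+1)/4.$$
As $\xi_0\le q$, we get $\sum_{i<N}\mathbb E\,\xi_i\le(4q+N)/3=3q$.

On the other hand, $z_0\ge4q$ and $z_N<g_N(a_N)=0$. The number of strict decreases in the sequence $(z_i)$ is thus at least $4q-\sum_{i<N}\xi_i$, which has expectation at least $q$. Since $p$ is good with probability at least $1/2$, the cut costs at least $q/2$. □

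**Corollary 5.3** *Under UGC, for every large fixed $k$, Skew Multicut is NP-hard to approximate within some factor $\Omega(\log\log k)$, even on unweighted acyclic digraphs.*

**Proof.** Take a general instance with $n_0$ vertices, and put $P=2kn_0$. Create vertices $(v,\ell)$ for $0\le\ell\le P$. For each arc $(u,v)$ and each $\ell<P$, add $(u,\ell)\to(v,\ell+1)$ with the same weight. Also add $(v,\ell)\to(v,\ell+1)$ with infinite weight. Use $(s_i,0)$ and $(t_j,P)$ as terminals.

This digraph is acyclic, and its optimum is at most $P$ times the original one. In a labeling of finite cost, each layer is a feasible labeling of the original instance. The label of each $v$ changes at most $k$ times as $\ell$ grows. So at least $P/2$ pairs of consecutive layers are labeled identically. The cheapest of them gives a solution of at most $2/P$ times the cost.

Finally, guess the optimum up to a factor of two, round the weights to polynomially bounded integers, and replace each arc by parallel paths of two arcs. This loses another constant factor. □

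### 5.2 Proof of Theorem 5.1

Let $J$ be an instance from Corollary 5.3, with $n_0$ vertices, $m$ arcs and optimum $c^*\ge1$. We may assume that $c^*$ is known, by trying all values. Let $k$ be a large constant. Let $n$ be a sufficiently large polynomial in $n_0$, chosen so that the set sizes below are integers.

**The construction.** We use a constant $\beta$ and numbers $D_1>\dots>D_{k+1}$:

- in the Random Backward Edge model, $\beta=k^{-4k-6}$ and $D_j=nk^{-2j}$;
- in the Random Pair model, $\beta=k^{-5}$ and $D_j=n(k+2-j)/(k+2)$.

Put $\Delta_j=D_j-D_{j+1}$, $B=\beta\varepsilon n^2/k$ and $Q=\lceil\sqrt{B/c^*}\,\rceil$. Since $\varepsilon=n^{-\gamma}$, our choice of $n$ ensures
$$n_0Q\le\beta n/k,\qquad\varepsilon n/Q=o(1),\qquad n\log n=o(B),\qquad Q^2c^*\le4B.$$

Replace each vertex of $J$ by a cluster of $Q$ vertices, and each arc by all $Q^2$ arcs between the corresponding clusters. Add disjoint sets $S_i$ and $T_i$, each of size $\beta n^2/\Delta_i$, for $i\in[k]$. Add all arcs from $S_i$ to the cluster of $s_i$, and all arcs from the cluster of $t_i$ to $T_i$. Pad with isolated vertices to reach $n$. The resulting digraph is acyclic.

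Next choose an ordering $h$, which we call *height*. Place $T_i$ immediately above height $D_i$.

- In the Random Backward Edge model, give the lowest heights to the sets $S_i$, followed by the clusters in topological order. All of these fit below $D_{k+1}$. Every arc constructed so far is then forward in $h$, and we take $\pi=h$.
- In the Random Pair model, place $S_i$ immediately below height $D_{i+1}$.

Assign the other heights arbitrarily. In both cases,
$$|h(a)-D_{i+1}|\le2\Delta_i/k^2\ \ (a\in S_i),\qquad|h(b)-D_i|\le2\Delta_i/k^2\ \ (b\in T_i).\tag{9}$$

Finally, draw $H$ and direct each edge from its higher endpoint to its lower one. A random arc is backward in $\sigma$ exactly when it lies in $\operatorname{inv}(\bar\sigma,h)$. Assume from now on that (6) holds.

**Completeness.** Take an optimal labeling of $J$ and copy it to the clusters. Give $S_i$ label $i$ and $T_i$ label $i-1$. Let $z(v)=D_{\ell+1}$ for a vertex of label $\ell$, and let $z(v)=h(v)$ for a padding vertex.

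Let $\sigma$ list the vertices by decreasing $z$, breaking ties topologically for the nonrandom arcs. At most $Q^2c^*\le4B$ nonrandom arcs are backward. By (9),
$$\|z-h\|\le4\beta n^2/k+n_0Qn\le5\beta n^2/k.$$
By (2), (1) and (6), only $O(B)$ random arcs are backward. Hence $OPT=O(B)$, with an absolute constant.

**Soundness.** Let $\sigma$ have cost $C\le kB/100=\beta\varepsilon n^2/100$. By (6) and (1), $\|\bar\sigma-h\|\le\beta n^2/8$. So at least half of the vertices of each set $S_i$ and $T_i$ satisfy $|\bar\sigma(v)-h(v)|\le\Delta_i/4$. Call them *steady*.

If $a\in S_i$ and $b\in T_j$ are steady and $i\ge j$, then (9) gives
$$\bar\sigma(a)<D_{i+1}+\Delta_i/3<D_j-\Delta_j/3<\bar\sigma(b).$$
Thus $\sigma(a)>\sigma(b)$, and every path from $a$ to $b$ contains a backward arc.

Independently choose a uniform representative from each cluster, and a uniform steady representative from each $S_i$ and $T_i$. The representatives span a copy of $J$ together with $2k$ arcs attached to its terminals.

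The expected number of backward arcs in the copy of $J$ is at most $C/Q^2\le c^*C/B$. Each $S_i$ and $T_i$ has at least $\beta n/2$ steady vertices. So the probability that any attached arc is backward is at most $2C/(Q\beta n)=o(1)$. With probability at least $1/3$, the backward arcs of the copy therefore form a skew multicut of size at most $2c^*C/B$.

**Conclusion.** Soundness implies $OPT\ge B/2$, so $\varepsilon n^2/OPT\le2k/\beta$. Choose the largest $k$ for which $2k/\beta\le\rho$. Then $\log\log k=\Theta(\log\log\log\rho)$ in the Random Backward Edge model, and $\log\log k=\Theta(\log\log\rho)$ in the Random Pair model.

An algorithm as in the theorem would return an ordering of cost $O(c\log\log k)\cdot B+o(B)$, which is at most $kB/100$. By soundness, we would approximate $J$ within $O(c\log\log k)$ with constant probability. For small enough $c$, this contradicts Corollary 5.3. □
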